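# Limits of detection with advice in the spiked Wigner model

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Alaoui, Krzakala and Jordan computed the optimal error for detecting a rank-one spike with i.i.d. entries in an $N\times N$ Gaussian Wigner matrix, below the reconstruction threshold $\lambda_c$. We determine how much further knowledge of the spike their lower bound withstands. Fix a bounded, centered, unit-variance law for the entries and a signal-to-noise ratio $0<\lambda<\lambda_c$. For every prior within relative entropy $O(\sqrt N)$ of the i.i.d. prior, the likelihood ratio under the null is asymptotically a product of two independent factors. One is the log-normal limit of the i.i.d. model. The other is the likelihood ratio of a second spiked model, with signal-to-noise ratio $\lambda/(1-\lambda)$, whose spike consists of the sequential conditional means of the prior. The second factor is trivial at relative entropy $o(\sqrt N)$, and this radius is sharp. We deduce the exact limiting error of a statistician who receives the best possible message of $h\sqrt N$ nats about an i.i.d. spike. Reliable detection is possible if and only if the message length is $\gg\sqrt N$, while estimation remains impossible with $o(N)$ nats.

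## 1 Introduction

Spiked random matrices are a standard model for the detection of weak low-rank signals. For a spherical spike in the covariance model, Onatski et al. (2013) showed that the logarithm of the likelihood ratio (LR) is asymptotically normal below the spectral threshold. For sparse spikes with i.i.d. entries, detection can be possible earlier (Banks et al., 2018; Perry et al., 2018). El Alaoui, Krzakala and Jordan (2020), henceforth EKJ, located the transition exactly in the spiked Wigner model

$$Y_{ij}=\sqrt{\lambda/N}\,x_ix_j+W_{ij},\qquad 1\le i<j\le N,\tag{1}$$

where the $W_{ij}$ are independent standard Gaussians. They take $x\sim P_N:=P^{\otimes N}$, with $P$ centered, of unit variance and of bounded support. Below a threshold $\lambda_c=\lambda_c(P)$, they prove that the log-LR converges under the null to $\mathcal N(-\mu,2\mu)$, where

$$\mu=\tfrac14\big(-\log(1-\lambda)-\lambda\big).$$

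The smallest sum of Type-I and Type-II errors therefore tends to $\operatorname{erfc}(\sqrt\mu/2)$. Since $\lambda_c$ is also the threshold for estimating $x$, the two problems have a common transition.

This lower bound applies to a statistician who knows only that the coordinates are drawn independently from $P$. We ask how much more the statistician can be told before it fails. The question has two forms. We may replace $P_N$ by an arbitrary dependent prior that is close to it in relative entropy. Or we may let a helper, who sees $x$ but not $Y$, send an arbitrary message of limited length.

Later work on the LR has changed the noise (Chung et al., 2022; Choo et al., 2026) or restricted the running time of the test (Nagda and Wein, 2026). In these papers the spike has i.i.d. entries, up to normalization. The second moment criterion of Perry et al. (2018) allows dependent priors. However, it does not identify the optimal error, and it can fall short of $\lambda_c$ even for $P_N$.

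We find the asymptotic law of the LR for every prior within relative entropy $O(\sqrt N)$ of $P_N$, for all $0<\lambda<\lambda_c$. It follows that, with the best message of $h\sqrt N$ nats, the optimal error converges to

$$\mathcal E(h):=\operatorname{erfc}\left(\frac12\sqrt{\mu+\frac{\lambda\,\tau^2h^2}{1-\lambda}}\right),\qquad \tau:=\sup_{t\ne0}\frac{2}{t^2}\log\int e^{tx}\,dP(x).\tag{2}$$

So the formula of EKJ survives any $o(\sqrt N)$ nats of advice, and fails at order $\sqrt N$. At that scale the error depends on $P$ through its optimal sub-Gaussian constant $\tau$. For message lengths between $\sqrt N$ and $N$ in order of magnitude, detection and estimation no longer have the same threshold.

Section 2 fixes notation and Section 3 states the results. Section 4 introduces the objects used in the proofs. Sections 5, 6 and 7 establish the law of the LR, and Section 8 derives (2). Section 9 treats the diagonal of the matrix.

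## 2 The LR, the threshold and the drift

Throughout, $P$ is centered, has unit variance and is supported in $[-B,B]$. The parameter $\lambda>0$ is fixed. A prior $Q$ is a probability measure on $[-B,B]^N$, and we suppress its dependence on $N$. All asymptotic statements also hold along subsequences of $N$. The letter $g$ denotes a standard Gaussian independent of everything else.

### 2.1 The LR

Let $\mathbb P_Q$ be the law of $Y$ when $x\sim Q$, and let $\mathbb P_0$ be the law of $W$. Put $\theta(x)=\sqrt{\lambda/N}\,(x_ix_j)_{i<j}$ and

$$\ell_x(Y;\lambda)=\exp\Big(\langle\theta(x),Y\rangle-\tfrac12\|\theta(x)\|^2\Big),\qquad L_Q(Y;\lambda)=\frac{d\mathbb P_Q}{d\mathbb P_0}=\int\ell_x(Y;\lambda)\,dQ(x).$$

We omit the arguments when they are $(Y;\lambda)$. The smallest sum of the two errors for testing $\mathbb P_0$ against $\mathbb P_Q$ is $\mathsf{err}(Q)=\mathbb E_0\min(1,L_Q)$. We also have

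$$\mathbb E_0|L_Q-L_{Q'}|=2D_{\mathsf{TV}}(\mathbb P_Q,\mathbb P_{Q'})\le 2D_{\mathsf{TV}}(Q,Q').\tag{3}$$

### 2.2 The threshold

Let $\psi(r)$ be the relative entropy of the law of $\sqrt r X+g$ with respect to that of $g$, where $X\sim P$. The replica-symmetric formula (Barbier et al., 2016; Lelarge and Miolane, 2019) states that

$$\frac1N D_{\mathsf{KL}}(\mathbb P_{P_N},\mathbb P_0)\longrightarrow\phi_{\mathsf{RS}}(\lambda):=\sup_{q\ge0}\Big\{\psi(\lambda q)-\frac{\lambda q^2}{4}\Big\}.\tag{4}$$

The limit is nondecreasing in $\lambda$. The threshold $\lambda_c:=\sup\{\lambda:\phi_{\mathsf{RS}}(\lambda)=0\}$ is at most $1$ (EKJ, Lemma 1). These are the only results on the spiked model that we import.

### 2.3 The drift

For $x\sim Q$, let $q_i$ be the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$, and let $m_i$ be its mean. We call the random vector $m=(m_1,\dots,m_N)$ the *drift* of $Q$. The chain rule gives $D_{\mathsf{KL}}(Q,P_N)=\mathbb E\sum_iD_{\mathsf{KL}}(q_i,P)$.

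The next lemma is the usual duality between sub-Gaussian and transport inequalities (Bobkov and Götze, 1999). Note that $1\le\tau\le B^2$.

**Lemma 1.** *Every law $q$ on $[-B,B]$ with mean $\bar q$ satisfies $\bar q^2\le2\tau D_{\mathsf{KL}}(q,P)$. Consequently*

$$\mathbb E\|m\|^2\le2\tau D_{\mathsf{KL}}(Q,P_N).\tag{5}$$

*For every $0<\tau'<\tau$ there is $q\neq P$, with $\log(dq/dP)$ bounded, such that $\bar q^2\ge2\tau'D_{\mathsf{KL}}(q,P)$.*

*Proof.* Let $\kappa(t)=\log\int e^{tx}dP$. The variational formula for relative entropy gives $t\bar q\le D_{\mathsf{KL}}(q,P)+\tau t^2/2$, and we take $t=\bar q/\tau$. For the last claim, choose $t\ne0$ with $\kappa(t)\ge\tau't^2/2$ and set $dq=e^{tx-\kappa(t)}dP$. Then $D_{\mathsf{KL}}(q,P)=t\bar q-\kappa(t)\le\bar q^2/(2\tau')$. ∎

## 3 Fluctuations for dependent priors

Our first result says that the prior affects the limiting LR only through the law of its drift.

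**Theorem 2.** *Let $0<\lambda<\lambda_c$. Assume that*

$$D_{\mathsf{KL}}(Q,P_N)=o(N)\qquad\text{and}\qquad\|m\|^2/\sqrt N\ \text{ is tight}.\tag{6}$$

*By (5), this holds whenever $D_{\mathsf{KL}}(Q,P_N)=O(\sqrt N)$. Let $M$ be the law of the drift, and let $\zeta\sim\mathcal N(-\mu,2\mu)$ and $W'\sim\mathbb P_0$ be independent. Then, for $Y\sim\mathbb P_0$, the Wasserstein-1 distance between the laws of*

$$L_Q(Y;\lambda)\qquad\text{and}\qquad e^{\zeta}\,L_M\Big(W';\frac{\lambda}{1-\lambda}\Big)$$

*tends to zero. Moreover, $\mathbb P_Q$ and $\mathbb P_0$ are mutually contiguous.*

For $Q=P_N$ the drift is zero, and we recover the central limit theorem of EKJ by a different proof. When the drift is small, the whole law of the data is asymptotically unchanged.

**Corollary 3 (of the proof).** *Let $0<\lambda<\lambda_c$. If $D_{\mathsf{KL}}(Q,P_N)=o(\sqrt N)$, then $D_{\mathsf{TV}}(\mathbb P_Q,\mathbb P_{P_N})\to0$. The same holds if $D_{\mathsf{KL}}(Q,P_N)=o(N)$ and $\|m\|^2/\sqrt N\to0$ in probability.*

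For example, one may condition $P_N$ on any event of probability $e^{-o(\sqrt N)}$.

**Remark.** At radius $\sqrt N$ the limit need not be log-normal. Let $\Pi$ be a product prior with $D_{\mathsf{KL}}(\Pi,P_N)=O(\sqrt N)$ whose mean has squared norm $(\alpha+o(1))\sqrt N$, where $\alpha>0$. For $Q=\frac12(P_N+\Pi)$, Proposition 8 below gives the limit $e^\zeta(1+e^{\zeta'})/2$, with $\zeta'$ an independent nondegenerate Gaussian.

The closest precedent comes from spin glasses. For Rademacher $P$, the LR is a normalized Sherrington–Kirkpatrick partition function, whose fluctuations were found by Aizenman et al. (1987). Tilting all coordinates equally adds an external field. Dey and Wu (2023) showed that the fluctuations change when this field has order $N^{-1/4}$, which corresponds to relative entropy of order $\sqrt N$. Theorem 2 shows that a random, inhomogeneous shift of this size accounts for the effect of arbitrary dependence, for every bounded $P$ and up to $\lambda_c$.

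### 3.1 Strong and weak detection with advice

We measure the value of $b\ge0$ nats of information in two ways. The first is

$$\mathsf{err}^{\rm prior}_N(b)=\inf\big\{\mathsf{err}(Q):\ Q\le e^bP_N\big\}.$$

For the second, draw $x\sim P_N$ under both hypotheses. The data are $Y=W$ under the null and are given by (1) under the alternative. The statistician observes $Y$ and $f(x)$, where $f$ is a measurable function with at most $e^b$ values. Let $\mathsf{err}^{\rm adv}_N(b)$ be the infimum of the sum of the two errors, over all such $f$ and all tests.

**Theorem 4.** *Let $0<\lambda<\lambda_c$ and $b_N/\sqrt N\to h\in[0,\infty]$. With $\mathcal E$ as in (2) and $\mathcal E(\infty)=0$,*

$$\lim_{N\to\infty}\mathsf{err}^{\rm adv}_N(b_N)=\lim_{N\to\infty}\mathsf{err}^{\rm prior}_N(b_N)=\mathcal E(h).$$

**Weak detection.** Since $\mathcal E(h)<\mathcal E(0)$ for every $h>0$, the radius $o(\sqrt N)$ in Corollary 3 cannot be enlarged.

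For the Rademacher law, $\tau=1$. By Theorem 2, spending the message on exact coordinates of $x$ gives only the error $\mathcal E(h/(2\log2))$, so it is suboptimal. For the sparse law with atoms of mass $\rho/2$ at $\pm\rho^{-1/2}$ and the remaining mass at zero, Lemma 1 gives $\tau\ge1/(2\rho\log(2/\rho))$. Advice about a very sparse spike is therefore worth much more.

**Strong detection.** Below $\lambda_c$, the optimal error with advice vanishes if and only if $b_N/\sqrt N\to\infty$. Estimation requires far more.

**Proposition 5.** *Assume $D_{\mathsf{KL}}(Q,P_N)=o(N)$.*

*(i) If $0<\lambda<\lambda_c$, then under the spiked model $N^{-2}\,\mathbb E\big\|\mathbb E[xx^\top\mid Y]\big\|_F^2\to0$. For $x\sim P_N$, the same holds if one also conditions on a message of $o(N)$ nats.*

*(ii) If $\lambda>\lambda_c$, then $\mathsf{err}(Q)\to0$.*

Thus every prior within $O(\sqrt N)$ of $P_N$ has detection threshold exactly $\lambda_c$. With $\sqrt N\ll b_N\ll N$ nats of advice, strong detection is possible and estimation is impossible throughout $(0,\lambda_c)$.

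The scale $\sqrt N$ is familiar in one-way communication complexity. Gavinsky et al. (2008) and Kapralov et al. (2015) proved lower bounds of this order by hypercontractivity, for parities observed on a random matching or a sparse random graph. Raz (1999) gave a protocol of this length for a related geometric problem. Those results concern orders of magnitude, whereas Theorem 4 gives the limiting error at every $h$.

## 4 Regular vectors, replicas and Hermite components

### 4.1 Regular vectors

Let $x\in[-B,B]^N$ be adapted to a filtration $(\mathcal F_i)_{0\le i\le N}$, where $\mathcal F_0$ may be nontrivial. Let $q_i$ be the law of $x_i$ given $\mathcal F_{i-1}$, with mean $m_i$ and second moment $v_i$. We call $x$ *regular*, with drift $m$, if there are a constant $C$ and a deterministic sequence $\eta_N\to0$ such that almost surely

$$\|m\|^2\le C\sqrt N,\qquad\sum_iD_{\mathsf{KL}}(q_i,P)\le\eta_NN.\tag{7}$$

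A prior is regular if this holds for the natural filtration. If $Q$ is the law of a regular vector, then

$$D_{\mathsf{KL}}(Q,P_N)\le\eta_NN,\qquad\sum_i|v_i-1|\le B^2\sqrt{\eta_N}\,N\quad\text{a.s.}\tag{8}$$

The first bound follows from the chain rule and convexity. The second follows from Pinsker's inequality and Cauchy–Schwarz.

**Lemma 6.** *Assume $D_{\mathsf{KL}}(Q,P_N)=o(N)$ and fix $C>0$. There is a regular prior that can be coupled with $Q$ so that the two vectors and the two drifts agree, except with probability $Q(\|m\|^2>C\sqrt N)+o(1)$.*

*Proof.* Set $\eta_N^2=(1+D_{\mathsf{KL}}(Q,P_N))/N$. Draw $x_i$ from $q_i$ as long as the partial sums over $j\le i$ satisfy both bounds in (7). These sums are known before $x_i$ is drawn. From the first violation on, draw from $P$. The resulting prior is regular. By Markov's inequality, the second bound is violated under $Q$ with probability at most $\eta_N$. ∎

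### 4.2 Replicas and Hermite components

We call independent vectors $x^1,x^2,\dots$ *replicas*; their laws may differ. Their overlaps are $R_{ab}=\langle x^a,x^b\rangle/N$. We also write

$$V_{ab}=\frac1N\sum_i(x_i^ax_i^b)^2,\qquad K_{ab}=\langle\theta(x^a),\theta(x^b)\rangle=\frac\lambda2\big(NR_{ab}^2-V_{ab}\big).$$

Define polynomials $I_k(Q)$ in $Y$ by

$$\int\exp\Big(z\langle\theta(x),Y\rangle-\frac{z^2}2\|\theta(x)\|^2\Big)dQ(x)=\sum_{k\ge0}z^kI_k(Q).$$

Then $I_k(Q)$ is the Hermite component of $L_Q$ of degree $k$. The sum $L_Q^{\le d}=\sum_{k\le d}I_k(Q)$ is the projection of $L_Q$ in $L^2(\mathbb P_0)$ onto polynomials of degree at most $d$. For replicas $x^a\sim Q^a$, a Gaussian integral gives

$$\mathbb E_0\prod_{a=1}^n\sum_kz_a^kI_k(Q^a)=\mathbb E\exp\Big(\sum_{a<b}z_az_bK_{ab}\Big).\tag{9}$$

Comparing coefficients, every mixed moment of the $I_k(Q^a)$ is the expectation of a polynomial in the $K_{ab}$, and this polynomial does not depend on $N$. The case $n=2$ is the well-known identity (see Kunisky et al., 2022)

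$$\mathbb E_0\,I_k(Q^1)I_l(Q^2)=\mathbf 1\{k=l\}\,\mathbb EK_{12}^k/k!\,.\tag{10}$$

## 5 Proof of the factorization

Theorem 2 follows from two propositions, which are proved in Section 6. The first compares priors with nearly equal drifts.

**Proposition 7.** *Let $0<\lambda<\lambda_c$, and let $Q,Q'$ be the laws of two regular vectors. Suppose their drifts can be coupled so that $\|m-m'\|^2/\sqrt N\to0$ in probability. Then $\mathbb E_0|L_Q-L_{Q'}|\to0$.*

The second treats product priors, whose drift is deterministic.

**Proposition 8.** *Let $0<\lambda<\lambda_c$, and let $\Pi^1,\dots,\Pi^n$ be regular product priors with means $m^1,\dots,m^n$. Suppose $\langle m^a,m^b\rangle/\sqrt N\to\alpha_{ab}$ for all $a,b$. Under $\mathbb P_0$, the vector $(\log L_{\Pi^a})_{a\le n}$ converges in law to a Gaussian vector with means $-\Gamma_{aa}/2$ and covariances*

$$\Gamma_{ab}=2\mu+\frac{\lambda\,\alpha_{ab}^2}{2(1-\lambda)}.$$

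*Proof of Theorem 2.* Apply Lemma 6, use (3) for both $Q$ and $M$, and let $C\to\infty$ after $N\to\infty$. This reduces the Wasserstein statement to regular $Q$.

For $x\sim Q$, form the product measure $\Pi_x=\bigotimes_iq_i(\cdot\mid x_1,\dots,x_{i-1})$, and draw $\tilde x\sim\Pi_x$. This is the decoupled tangent sequence of $x$ (de la Peña and Giné, 1999). It is regular for the filtration $\sigma(x,\tilde x_1,\dots,\tilde x_i)$ and has the same drift $m(x)$. By Proposition 7, it remains to compare the laws of

$$\int L_{\Pi_x}\,dQ(x)\qquad\text{and}\qquad\int\Lambda_x\,dQ(x),\qquad\text{where }\Lambda_x=e^\zeta\ell_{m(x)}\Big(W';\frac\lambda{1-\lambda}\Big).\tag{11}$$

Let $\mathcal X_N$ be the set of $x$ satisfying (7). Every choice of points $x_N\in\mathcal X_N$ gives a regular sequence of product priors $\Pi_{x_N}$. By Proposition 8, every subsequence has a further subsequence along which $L_{\Pi_{x_N}}$ converges in law. The limit has mean one, and its second moment is at most a constant $C'=C'(C,\lambda)$. Since $\mathbb E_0(L-t)_+=1-\mathbb E_0\min(L,t)$ for any LR $L$, we obtain

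$$\limsup_N\sup_{x\in\mathcal X_N}\mathbb E_0(L_{\Pi_x}-t)_+\le C'/t\qquad(t>0).$$

Now draw $x^1,\dots,x^n$ from $Q$, independently of each other and of $Y,\zeta,W'$. Split each LR as $\min(L,t)+(L-t)_+$, with $t=n^{1/4}$. This gives

$$\limsup_N\ \mathbb E\Big|\int L_{\Pi_x}dQ(x)-\frac1n\sum_aL_{\Pi_{x^a}}\Big|\le\frac t{\sqrt n}+\frac{2C'}t=O(n^{-1/4}).\tag{12}$$

The variables $\Lambda_x$ have uniformly bounded second moments, so they satisfy the same estimate.

Fix $n$ and condition on $x^1,\dots,x^n\in\mathcal X_N$. The vector $(\log\Lambda_{x^a})_a$ is Gaussian, and each mean is minus half the variance. Its covariances are

$$2\mu+\frac{\lambda}{2(1-\lambda)N}\Big(\langle m^a,m^b\rangle^2-\sum_i(m_i^am_i^b)^2\Big).$$

The last sum is at most $B^2C\sqrt N$, so it is negligible.

Along any subsequence on which all the $\langle m^a,m^b\rangle/\sqrt N$ converge, Proposition 8 now shows that $\frac1n\sum_aL_{\Pi_{x^a}}$ and $\frac1n\sum_a\Lambda_{x^a}$ have the same limit in law. These variables and their limit are nonnegative with mean one, so the convergence holds in Wasserstein-1 distance. By compactness, the distance between the two conditional laws tends to zero uniformly over $\mathcal X_N^n$. We average over $x^1,\dots,x^n$, use (12), and let $n\to\infty$. This proves the first claim.

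For contiguity, return to a general $Q$ satisfying (6), and let $E=\{\|m\|^2\le C\sqrt N\}$. The part of $\int\Lambda_xdQ$ coming from $E$ has bounded second moment, and the rest has mean $Q(E^c)$. Hence these integrals are uniformly integrable. By Jensen's inequality, they are at least $Q(E)$ times the exponential of a Gaussian with bounded mean and variance. Every limit in law of $L_Q$ is therefore positive and has mean one. Le Cam's first lemma gives mutual contiguity. ∎

*Proof of Corollary 3.* By (5), the first hypothesis implies the second. Lemma 6 with $C=1$ replaces $Q$ by a regular prior at total variation distance $o(1)$, whose drift is still $o(N^{1/4})$ in norm, in probability. Now apply Proposition 7 with $Q'=P_N$. ∎

## 6 Proof of the comparison and of the product limit

### 6.1 Overlaps of regular replicas

For regular replicas with drifts $m^a$, we decompose the overlap as

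$$\sqrt NR_{ab}=U_{ab}+A_{ab},\qquad A_{ab}=\langle m^a,m^b\rangle/\sqrt N\in[-C,C].$$

The drifts may be functions of the replicas themselves. Even so, the two terms are asymptotically independent.

**Lemma 9.** *Let $0<\lambda<1$, and let $x^1,\dots,x^n$ be regular replicas.*

*(a) The variables $(U_{ab})_{a<b}$ converge in law, with all mixed moments, to independent standard Gaussians. Also $V_{ab}\to1$ in every $L^p$, $p<\infty$, for $a\ne b$.*

*(b) Let $p_k(\alpha)=\mathbb E\big[\big(\tfrac\lambda2((g+\alpha)^2-1)\big)^k\big]$. For each $k$, we have $\mathbb EK_{12}^k=\mathbb E\,p_k(A_{12})+o(1)$.*

*(c) There are $\epsilon>0$ and $r>1$ such that $\mathbb E\big[e^{r|K_{12}|};\,|R_{12}|\le\epsilon\big]=O(1)$.*

*Proof.* (a) In the filtration generated by those of all the replicas,

$$U_{ab}=N^{-1/2}\sum_i(x_i^ax_i^b-m_i^am_i^b)$$

is a sum of martingale differences bounded by $2B^2/\sqrt N$. By (7) and (8), its predictable variance is

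$$\frac1N\sum_i\big(v_i^av_i^b-(m_i^am_i^b)^2\big)=1+o(1),$$

with a deterministic bound on the error. For distinct $a,b,c$, the predictable covariance of $U_{ab}$ and $U_{ac}$ is

$$\frac1N\sum_i\big(v_i^a-(m_i^a)^2\big)m_i^bm_i^c=O(N^{-1/2}).$$

It vanishes for disjoint pairs. The martingale central limit theorem gives the convergence in law.

Freedman's inequality states that a martingale started at zero, with increments bounded by $c$ and predictable variance at most $v$, exceeds $s$ with probability at most $\exp(-s^2/(2v+2cs))$ (Freedman, 1975). Here it gives

$$\Pr(|U_{ab}|>s)\le2\exp\Big(-\frac{s^2}{2(1+o(1)+2B^2s/\sqrt N)}\Big).\tag{13}$$

Since $|U_{ab}|\le2B^2\sqrt N$, the tails are uniformly sub-Gaussian, and all moments converge.

Finally, $V_{ab}\le B^4$, and $V_{ab}-\frac1N\sum_iv_i^av_i^b$ is a martingale sum of variance $O(1/N)$. With (8), this shows that $V_{ab}\to1$.

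(b) Let $\varphi$ be a polynomial with $\mathbb E\varphi(g)=0$, and write $\varphi_{ab}=\varphi(U_{ab})$. By (a), it suffices to show that $\mathbb E[\varphi_{12}A_{12}^j]\to0$ for every integer $j\ge0$. We use the four-cycle argument from the theory of quasirandom graphs (Chung et al., 1989).

Put $t^a=(N^{-1/4}m^a)^{\otimes j}$, so that $A_{12}^j=\langle t^1,t^2\rangle$ and $\|t^a\|^2\le C^j$. Let replicas $3$ and $4$ be independent copies of replicas $1$ and $2$ respectively. Write $\mathbb E_a$ for integration over $(x^a,m^a)$. Two applications of Cauchy–Schwarz give

$$\begin{aligned}\big(\mathbb E[\varphi_{12}\langle t^1,t^2\rangle]\big)^2&\le C^j\,\mathbb E\big\|\mathbb E_2[\varphi_{12}t^2]\big\|^2=C^j\,\mathbb E\big[\langle t^2,t^4\rangle\,\mathbb E_1[\varphi_{12}\varphi_{14}]\big]\\&\le C^{2j}\big(\mathbb E[\varphi_{12}\varphi_{14}\varphi_{32}\varphi_{34}]\big)^{1/2}.\end{aligned}$$

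The last expectation tends to $(\mathbb E\varphi(g))^4=0$ by (a).

(c) Choose $\epsilon>0$ and $r>1$ with $r\lambda(1+5B^2\epsilon)<1$. For large $N$, the event $|R_{12}|\le\epsilon$ implies $|U_{12}|\le2\epsilon\sqrt N$. So (13) gives, for all $s\ge0$,

$$\Pr(|U_{12}|>s,\ |R_{12}|\le\epsilon)\le2\exp\Big(-\frac{s^2}{2(1+5B^2\epsilon)}\Big).$$

The claim follows because $|K_{12}|\le\frac\lambda2\big((|U_{12}|+C)^2+B^4\big)$. ∎

### 6.2 From overlaps to likelihood ratios

Lemma 9 controls each Hermite component for all $\lambda<1$. The condition $\lambda<\lambda_c$ is needed to discard the components of high degree. The following statement is proved in Section 7.

**Proposition 10.** *Let $0<\lambda<\lambda_c$, and let $Q$ be the law of a regular vector. Then*

$$\lim_{d\to\infty}\limsup_{N\to\infty}\mathbb E_0|L_Q-L_Q^{\le d}|=0.$$

*Proof of Proposition 7.* Let $(m^1,m'^1)$ and $(m^2,m'^2)$ be independent copies of the coupled drifts. By (10) and Lemma 9(b), the quantity $k!\,\mathbb E_0(I_k(Q)-I_k(Q'))^2$ equals

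$$\mathbb E\Big[p_k\Big(\frac{\langle m^1,m^2\rangle}{\sqrt N}\Big)-2p_k\Big(\frac{\langle m^1,m'^2\rangle}{\sqrt N}\Big)+p_k\Big(\frac{\langle m'^1,m'^2\rangle}{\sqrt N}\Big)\Big]+o(1).$$

The three arguments are bounded, and their differences tend to zero in probability. Hence $L_Q^{\le d}-L_{Q'}^{\le d}\to0$ in $L^2(\mathbb P_0)$ for each $d$. Proposition 10 completes the proof. ∎

*Proof of Proposition 8.* For $|w|<1/\lambda$, a Gaussian integral gives

$$\Psi_\alpha(w):=\mathbb E\,e^{\frac{\lambda w}2((g+\alpha)^2-1)}=\exp\sum_{k\ge1}c_k(\alpha)w^k,\qquad c_k(\alpha)=\frac{\lambda^k}2\Big(\frac{\mathbf 1\{k\ge2\}}k+\alpha^2\Big).$$

Note that $\sum_kc_k(\alpha_{ab})=\Gamma_{ab}$. Each matrix $(c_k(\alpha_{ab}))_{a,b}$ is positive semidefinite by the Schur product theorem. Let $(\gamma_k^a)_{a\le n}$, $k\ge1$, be independent centered Gaussian vectors with these covariances. Define $J_k^a$ by

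$$\sum_{k\ge0}z^kJ_k^a=\exp\sum_{k\ge1}\Big(z^k\gamma_k^a-\tfrac12z^{2k}c_k(\alpha_{aa})\Big).\tag{14}$$

Almost surely, both series converge for $|z|<\lambda^{-1/2}$. For any list $a_1,\dots,a_p$, with repetitions allowed, we have the identity of formal power series

$$\mathbb E\prod_{s=1}^p\sum_kz_s^kJ_k^{a_s}=\prod_{s<t}\Psi_{\alpha_{a_sa_t}}(z_sz_t).\tag{15}$$

Now take replicas $x^s\sim\Pi^{a_s}$ in (9). By Lemma 9(a), the $K_{st}$ converge, with all mixed moments, to independent variables with moment generating functions $\Psi_{\alpha_{a_sa_t}}$. Thus (9) converges to (15) coefficient by coefficient. In other words, all mixed moments of the $I_k(\Pi^a)$ converge to those of the $J_k^a$.

For fixed $a$ and $d$, (14) defines a triangular polynomial map $(\gamma_k^a)_{1\le k\le d}\mapsto(J_k^a)_{1\le k\le d}$. Taking formal logarithms shows that its inverse is also polynomial. Apply this inverse to $(I_k(\Pi^a))_{1\le k\le d}$ for each $a$. The mixed moments of the resulting variables converge to those of the Gaussian family $(\gamma_k^a)$, so the variables converge jointly in law. Mapping back, $(L^{\le d}_{\Pi^a})_a$ converges in law to $(\sum_{k\le d}J_k^a)_a$.

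By (14) at $z=1$, these sums converge almost surely to $\exp(\sum_k\gamma_k^a-\Gamma_{aa}/2)$ as $d\to\infty$. Proposition 10 allows us to exchange the two limits. ∎

## 7 Control of large overlaps

We remove large overlaps from the second moment by bounding the total weight of the configurations near the spike. Truncations of this type are used for random constraint satisfaction problems (Coja-Oghlan and Zdeborová, 2012). Define

$$Z_\epsilon(x,Y)=\int\mathbf 1\{|\langle x,x'\rangle|>\epsilon N\}\,\ell_{x'}(Y;\lambda)\,dP_N(x').$$

Let $\mathbf P_Q$ be the joint law of $(x,Y)$ in (1) when $x\sim Q$, and let $\mathbf E_Q$ be the corresponding expectation.

### 7.1 The i.i.d. prior

The next lemma is a form of the exponential overlap bound that EKJ prove by interpolation. We derive it directly from (4).

**Lemma 11.** *Let $0<\lambda<\lambda_c$ and $\epsilon>0$. There is $c>0$ such that $\mathbf P_{P_N}(Z_\epsilon>e^{-cN})\le e^{-cN}$ for large $N$.*

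*Proof.* Choose $\delta>0$ with $\lambda'=(1+\delta)^2\lambda<\lambda_c$, and set $Y'=Y+\delta\theta(x)$. This is a sample from the model at signal-to-noise ratio $\lambda'$. We have

$$\ell_{x'}(Y';\lambda)=\ell_{x'}(Y;\lambda)\,e^{\delta\langle\theta(x),\theta(x')\rangle}.$$

On the domain of integration of $Z_\epsilon$, the inner product is at least $\frac\lambda2(\epsilon^2N-B^4)$. With $\eta=\delta\lambda\epsilon^2/12$, it follows for large $N$ that

$$Z_\epsilon(x,Y)\le e^{-3\eta N}\cdot\frac{L_{P_N}(Y';\lambda)}{L_{P_N}(Y';\lambda')}\cdot L_{P_N}(Y';\lambda').$$

The ratio has mean one, so it exceeds $e^{\eta N}$ with probability at most $e^{-\eta N}$.

The logarithm of the last factor has mean $o(N)$ by (4). It is $B^2\sqrt{\lambda'N}$-Lipschitz in $W$, and changing one coordinate of $x$ changes it by at most $2\lambda'B^4$. We apply Gaussian concentration given $x$, and the bounded differences inequality to the conditional mean. Together they show that this logarithm exceeds $\eta N$ with exponentially small probability. Outside the two exceptional events, $Z_\epsilon\le e^{-\eta N}$. ∎

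### 7.2 Transfer to other priors

The relative entropy of $\mathbf P_Q$ with respect to $\mathbf P_{P_N}$ equals $D_{\mathsf{KL}}(Q,P_N)$. By data processing, every event $E$ satisfies

$$\mathbf P_Q(E)\le\frac{D_{\mathsf{KL}}(Q,P_N)+\log2}{\log(1/\mathbf P_{P_N}(E))}.\tag{16}$$

**Lemma 12.** *Let $0<\lambda<\lambda_c$, $\epsilon>0$ and $D_{\mathsf{KL}}(Q,P_N)=o(N)$. There are $c>0$ and sets $\mathcal G$ of pairs $(x,Y)$ such that $\mathbf P_Q(\mathcal G^c)\to0$ and*

$$\mathbb E_0\iint\mathbf 1\{|\langle x,x'\rangle|>\epsilon N\}\,\mathbf 1_{\mathcal G}(x,Y)\mathbf 1_{\mathcal G}(x',Y)\,\ell_x\ell_{x'}\,dQ(x)dQ(x')\le e^{-cN/2}.\tag{17}$$

*Proof.* With $c$ from Lemma 11, let

$$\mathcal G=\Big\{\frac{dQ}{dP_N}(x)\le e^{cN/2},\quad Z_\epsilon(x,Y)\le e^{-cN}\Big\}.$$

Markov's inequality and Lemma 11 give $\mathbf P_{P_N}(\mathcal G^c)\le2e^{-cN/2}$. So $\mathbf P_Q(\mathcal G^c)\to0$ by (16). For $(x,Y)\in\mathcal G$, the integral of the factors involving $x'$ in (17) is at most $e^{cN/2}Z_\epsilon(x,Y)\le e^{-cN/2}$. Finally, $\mathbb E_0\ell_x=1$. ∎

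*Proof of Proposition 10.* Take $\epsilon$ and $r$ from Lemma 9(c), for two replicas with law $Q$. By (8), Lemma 12 applies. Put $\bar L=\int\mathbf 1_{\mathcal G}(x,Y)\ell_x\,dQ(x)$. Then $\mathbb E_0|L_Q-\bar L|=\mathbf P_Q(\mathcal G^c)\to0$. Using (17) for large overlaps, and dropping the indicators for small ones, we get

$$\mathbb E_0\bar L^2\le\mathbb E\big[e^{K_{12}};|R_{12}|\le\epsilon\big]+o(1).\tag{18}$$

Fix $d$, and let $e_d(t)=\sum_{k\le d}t^k/k!$. By Lemma 9(a), all moments of $K_{12}$ are bounded and $R_{12}\to0$ in probability. So (10) gives

$$\mathbb E_0(L_Q^{\le d})^2=\mathbb E\,e_d(K_{12})=\mathbb E\big[e_d(K_{12});|R_{12}|\le\epsilon\big]+o(1).\tag{19}$$

The square of $L_Q^{\le d}$ has degree at most $2d$. Hence $\mathbf E_Q(L_Q^{\le d})^2=\mathbb E_0\big[L_Q^{\le2d}(L_Q^{\le d})^2\big]$, which is bounded in $N$ by (9) and Lemma 9(a). By Cauchy–Schwarz,

$$\mathbb E_0\big[\bar LL_Q^{\le d}\big]=\mathbb E_0(L_Q^{\le d})^2-\mathbf E_Q\big[\mathbf 1_{\mathcal G^c}L_Q^{\le d}\big]=\mathbb E_0(L_Q^{\le d})^2+o(1).\tag{20}$$

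Combining (18)–(20) with the inequality $|e^t-e_d(t)|\le r^{-d}e^{r|t|}$, we obtain

$$\mathbb E_0(\bar L-L_Q^{\le d})^2\le r^{-d}\,\mathbb E\big[e^{r|K_{12}|};|R_{12}|\le\epsilon\big]+o(1).$$

By Lemma 9(c), this tends to zero as $N\to\infty$ and then $d\to\infty$. ∎

*Proof of Proposition 5.* (i) Draw $x'$ from the posterior given $Y$, conditionally independently of $x$. The quantity to be bounded equals $\mathbb E\langle x,x'\rangle^2/N^2$. The triple $(x,x',Y)$ has density $\ell_x\ell_{x'}/L_Q$ with respect to $Q\otimes Q\otimes\mathbb P_0$. Both $(x,Y)$ and $(x',Y)$ have law $\mathbf P_Q$, and $\mathbb P_Q(L_Q<1/N)\le1/N$. So Lemma 12 gives

$$\Pr(|\langle x,x'\rangle|>\epsilon N)\le2\mathbf P_Q(\mathcal G^c)+\frac1N+Ne^{-cN/2}\longrightarrow0.$$

The overlap is bounded and $\epsilon$ is arbitrary, so the first claim follows.

Now consider a message with at most $e^{b_N}$ values, where $b_N=o(N)$. The values of probability less than $e^{-b_N}/N$ have total mass at most $1/N$. Given any other value, the law of $x$ has relative entropy at most $b_N+\log N$. The first claim holds for every sequence of such priors, hence uniformly over them.

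(ii) Reject the null when $\log L_{P_N}>N\phi_{\mathsf{RS}}(\lambda)/2$. The Type-I error vanishes by Markov's inequality. For the prior $P_N$, the Type-II error is exponentially small, by (4) and the concentration argument in Lemma 11. By (16), it vanishes for $Q$ as well. ∎

## 8 Proof of the error formula

We now prove Theorem 4. If $\log L\sim\mathcal N(-\nu,2\nu)$, then $\mathbb E\min(1,L)=\operatorname{erfc}(\sqrt\nu/2)$. For fixed $x$, the variable $\Lambda_x$ in (11) is of this form, with

$$\nu=\mu+\frac{\lambda}{4(1-\lambda)N}\Big(\|m\|^4-\sum_im_i^4\Big).$$

The function $\min(1,\cdot)$ is concave and 1-Lipschitz. So Theorem 2 and Jensen's inequality give, under (6),

$$\mathsf{err}(Q)\ge\mathbb E\,\mathcal E\Big(\frac{\|m\|^2}{2\tau\sqrt N}\Big)-o(1).\tag{21}$$

Equality holds up to $o(1)$ when $m$ is deterministic.

Next, let $f$ have at most $e^b$ values, and put $p_j=P_N(f=j)$. The message has the same law under both hypotheses, so the optimal error using $f$ is $\sum_jp_j\,\mathsf{err}(P_N(\cdot\mid f=j))$. Discarding the values with $p_j<e^{-b}/N$ gives

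$$\mathsf{err}^{\rm adv}_N(b)\ge(1-1/N)\,\mathsf{err}^{\rm prior}_N(b+\log N).\tag{22}$$

For $h=0$, both upper bounds follow from $\mathsf{err}(P_N)\to\mathcal E(0)$. By (22), it remains to prove the lower bound for $\mathsf{err}^{\rm prior}_N$ when $h<\infty$, and the upper bound for $\mathsf{err}^{\rm adv}_N$ when $h>0$.

### 8.1 The lower bound

Let $Q\le e^{b_N}P_N$. Then $D_{\mathsf{KL}}(Q,P_N)\le b_N=O(\sqrt N)$, so (21) applies. Fix versions of the functions $m_i(x_1,\dots,x_{i-1})$ that are defined everywhere and bounded by $B$. Integrating $x_N,x_{N-1},\dots$ in turn and using the definition of $\tau$, we find

$$\int\exp\Big(\frac1\tau\Big(\langle m,x\rangle-\frac12\|m\|^2\Big)\Big)dP_N(x)\le1.$$

By Markov's inequality and the bound on the density of $Q$,

$$Q\Big(\langle m,x\rangle-\tfrac12\|m\|^2>\tau\big(b_N+N^{1/4}\big)\Big)\le e^{-N^{1/4}}.$$

Under $Q$, the difference $\langle m,x\rangle-\|m\|^2=\sum_im_i(x_i-m_i)$ is a martingale sum. By (5), its variance is at most $B^2\mathbb E\|m\|^2=O(\sqrt N)$. It follows that

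$$\|m\|^2\le2\tau b_N+N^{1/3}$$

with $Q$-probability tending to one. Since $\mathcal E$ is continuous and decreasing, (21) gives $\liminf\mathsf{err}(Q)\ge\mathcal E(h)$. The sequence of priors was arbitrary, so the lower bound follows.

### 8.2 The optimal message

We first construct side information that achieves the error. We then encode it within the allowed length.

Fix $0<h'<h$ and $0<\tau'<\tau$. Take $q$ from Lemma 1, and set $\Delta=D_{\mathsf{KL}}(q,P)>0$ and $\beta=h'/(\Delta\sqrt N)$. Define

$$q^{(1)}=q,\qquad q^{(0)}=\frac{P-\beta q}{1-\beta}.$$

For large $N$, $q^{(0)}$ is a probability measure with density $1+O(\beta)$ with respect to $P$. Its mean is $O(\beta)$ and its relative entropy is $O(\beta^2)$.

Let $u_1,\dots,u_N$ be i.i.d. Bernoulli$(\beta)$ variables. Given $u$, draw $x$ from $\Pi_u=\bigotimes_iq^{(u_i)}$. The marginal law of $x$ is then $P_N$.

With probability tending to one, $|\sum_iu_i-N\beta|\le N^{1/3}$. Uniformly over such $u$, the prior $\Pi_u$ has relative entropy $O(\sqrt N)$, and its mean has squared norm $(\bar q^2h'/\Delta+o(1))\sqrt N$. Since $\bar q^2\ge2\tau'\Delta$, the equality case of (21) gives

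$$\limsup_N\mathbb E\,\mathsf{err}(\Pi_u)\le\mathcal E(\tau'h'/\tau).\tag{23}$$

Let $T_u$ be the LR test for $\Pi_u$, and define the loss

$$\mathcal R(x,u)=\Pr\big(T_u(W)=1\big)+\Pr\big(T_u(\theta(x)+W)=0\big)\in[0,2],$$

where the probabilities are over $W$. Then $\mathbb E\mathcal R(x,u)=\mathbb E\,\mathsf{err}(\Pi_u)$.

To encode $u$ we use rejection sampling, as in Harsha et al. (2010). Put $w(x,u)=\frac{d\Pi_u}{dP_N}(x)$. This is also the density of the law of $u$ given $x$, with respect to the marginal law of $u$. The variable $\log w(x,u)$ is a sum of i.i.d. terms, with total mean $h'\sqrt N+O(1)$ and total variance $O(\sqrt N)$. Set

$$n=\lfloor e^{b_N}\rfloor,\qquad\omega=n/N,\qquad s(x)=\Pr\big(w(x,u)\le\omega\mid x\big).$$

Since $h'<h$, Chebyshev's inequality gives $\mathbb E\,s(x)\to1$.

Draw a codebook $u^1,\dots,u^n$ i.i.d. from the marginal law of $u$, independently of $x$. Accept each $u^j$ independently with probability $\omega^{-1}w(x,u^j)\mathbf 1\{w(x,u^j)\le\omega\}$. Given $x$, the probability that no word is accepted is $(1-s(x)/\omega)^n\le e^{-Ns(x)}$.

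If some word is accepted, the first one has the law of $u$ given $x$ and the event $w\le\omega$. That law is within total variation distance $1-s(x)$ of the law of $u$ given $x$. Therefore

$$\mathbb E\min_j\mathcal R(x,u^j)\le\mathbb E\mathcal R(x,u)+2\,\mathbb E\big[1-s(x)+e^{-Ns(x)}\big]=\mathbb E\,\mathsf{err}(\Pi_u)+o(1).$$

Some deterministic codebook satisfies the same bound. Let $f(x)$ be the first index minimizing $\mathcal R(x,u^j)$, and let the statistician apply $T_{u^{f(x)}}$. The sum of the two errors is $\mathbb E\min_j\mathcal R(x,u^j)$. We use (23) and let $h'\uparrow h$ and $\tau'\uparrow\tau$. This completes the proof of Theorem 4. ∎

## 9 When the diagonal is observed

Suppose we also observe $Y_{ii}=\sqrt{\lambda/N}\,x_i^2+\sigma W_{ii}$, with $\sigma>0$ fixed and the $W_{ii}$ independent standard Gaussians. Dividing these entries by $\sigma$ appends $N$ coordinates to $\theta(x)$. As a result, $K_{ab}$ increases by $\lambda V_{ab}/\sigma^2$. This term is bounded, and it tends to $\lambda/\sigma^2$ by Lemma 9(a).

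In Lemma 12 we keep the same set $\mathcal G$, which involves only off-diagonal entries. Integrating over the diagonal multiplies the bound (17) by at most $e^{\lambda B^4/\sigma^2}$. In Section 6, the constant $\lambda/\sigma^2$ is added to the variable defining $p_k$ and $\Psi_\alpha$, and hence to $c_1(\alpha)$. Nothing else changes. The results of Section 3 therefore hold with the same factor $L_M$ and with

$$\mu\quad\text{replaced by}\quad\mu+\frac{\lambda}{2\sigma^2}.$$

For $Q=P_N$, the remark after Theorem 2 in the arXiv version of EKJ contains a further positive term, proportional to $(\int x^3dP)^2/\sigma^2$. Our proof shows that this term should be absent. The two formulas agree when the third moment vanishes, and their main theorem is unaffected.

## 10 Conclusion

For bounded, centered, unit-variance $P$ and $0<\lambda<\lambda_c$, the lower bound of EKJ withstands arbitrary advice of $o(\sqrt N)$ nats. At $h\sqrt N$ nats it is replaced by the curve (2), which decreases to zero as $h\to\infty$. The impossibility of estimation persists up to $o(N)$ nats.

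Some questions remain open. We have not treated $\lambda=\lambda_c$, and our proofs give no rate of convergence. For $\sqrt N\ll b_N\ll N$, formula (2) suggests that the logarithm of the optimal error is asymptotic to $-\lambda\tau^2b_N^2/(4(1-\lambda)N)$. In that range we have proved only that the error tends to zero.

## References

- Aizenman, M., Lebowitz, J. and Ruelle, D. (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* 112.
- Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.
- Barbier, J., Dia, M., Macris, N., Krzakala, F., Lesieur, T. and Zdeborová, L. (2016). Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula. *NeurIPS*.
- Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
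- Choo, H., Han, Y. and Lee, J. O. (2026). Universality of the fluctuations of the free energy in generalized Sherrington–Kirkpatrick models and the log likelihood ratio in spiked Wigner models. arXiv:2605.07050.
- Chung, F., Graham, R. and Wilson, R. (1989). Quasi-random graphs. *Combinatorica* 9.
- Chung, H. W., Lee, J. and Lee, J. O. (2022). Asymptotic normality of log likelihood ratio and fundamental limit of the weak detection for spiked Wigner matrices. arXiv:2203.00821.
- Coja-Oghlan, A. and Zdeborová, L. (2012). The condensation transition in random hypergraph 2-coloring. *SODA*.
- de la Peña, V. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.
- Dey, P. and Wu, Q. (2023). Mean field spin glass models under weak external field. *Comm. Math. Phys.* 402.
- El Alaoui, A., Krzakala, F. and Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48. Numbering follows arXiv:1806.09588.
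- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R. (2008). Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.* 38.
- Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56.
- Kapralov, M., Khanna, S. and Sudan, M. (2015). Streaming lower bounds for approximating MAX-CUT. *SODA*.
- Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*, Springer.
- Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173.
- Nagda, A. and Wein, A. (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.
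- Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.
- Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.
- Raz, R. (1999). Exponential separation of quantum and classical communication complexity. *STOC*.
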